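# An Approximation-Preserving Meta-mechanism for Layered Combinatorial Auctions over Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an auction over a social network, a buyer takes part only if someone invites her. Fang, Zhang, Liu and Khoussainov proposed meta-mechanisms that carry classical auctions into this setting, with a welfare guarantee that refers only to the seller's neighbours. This paper asks whether a meta-mechanism can also carry over an approximation ratio, measured against the whole network. We give one that does so, up to a constant factor, for *layered* mechanisms, in which no buyer's outcome depends on buyers farther from the seller. It uses an upper bound $D$ on the depth of the network. With $m$ items, the input mechanism has to perform well only when the scale of the values is known up to a factor polynomial in $D$ and $m$. The output is incentive compatible and individually rational in the universal sense, and has no deficit in expectation. For general monotone valuations we obtain an $O(\sqrt m\log(2Dm))$-approximation in polynomial time with value and demand queries. The exponent $1/2$ is optimal under polynomial communication.

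## 1 Introduction

A seller who knows only a few buyers can reach more by asking them to pass the news on. An invitation, however, creates a competitor. Auctions over social networks must therefore make it optimal both to bid truthfully and to invite every neighbour. The usual requirements are incentive compatibility (IC), individual rationality (IR) and non-deficiency (ND).

Most such auctions are built for one scenario at a time. Fang et al. [7] proposed *meta-mechanisms*, which convert a classical mechanism into a network mechanism. Their main theorem states that MetaMSN preserves IC, IR and ND under a non-sensitivity assumption. They apply a variant, MetaMSN-m, to the $O(\sqrt m)$-approximation of Dobzinski, Nisan and Schapira (DNS) [6] for general valuations. Their welfare theorems require an exactly optimal input and compare the result with the seller's neighbours alone. That benchmark can be zero while distant buyers have large values, and the theorems do not cover the DNS mechanism.

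This leads to our question: *can a meta-mechanism preserve an approximation ratio with respect to all buyers in the network?*

**Contributions.** We introduce the randomised meta-mechanism MetaBuyout. Let $D$ be a known bound on the depth of the network. The number of potential buyers is always such a bound.

1. MetaBuyout turns any layered family of classical mechanisms into a network mechanism that is universally IC and IR, and ND in expectation (Theorem 3). Suppose the family has ratio $\alpha$ when the scale of the values is known up to a suitable factor $\mathrm{poly}(D,m)$. Then the output has ratio $96\alpha$ against the whole network, with no prior and no bound on the values (Theorem 4).
2. For general monotone valuations this gives ratio $O(\sqrt m\log(2Dm))$ in polynomial time with value and demand queries (Theorem 7). To our knowledge, this is the first polynomial-time network auction without expected deficit that comes within a logarithmic factor of the DNS ratio.
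3. The same theorem gives ratio $O(b\log(2Dm))$ for buyers who need at most $b$ items, and $O(\log(2Dm))$ for sub-additive buyers (Theorem 6).

Being layered is a different hypothesis from non-sensitivity. Our outputs are also randomised, which Proposition 8 shows to be necessary. A change of payments makes IR and ND hold in every realisation, with IC then holding in expectation (Proposition 5).

**Related work.** The IDM mechanism [9] sells one item and rewards the buyers who connect the seller to high bidders. Takanashi et al. [12] order buyers by distance and compensate early ones. This approximates the optimum for one item but may run a deficit. Li et al. [10] build combinatorial auctions that are IC, IR and ND from single-item ones. Guo et al. [8] give mon-otonicity conditions for implementing allocation rules over networks and apply them to single-minded buyers. Zhang et al. [13] give randomised mechanisms without deficit for one item or identical units. They assume bounded values, and their welfare guarantee has an additive error.

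Several ingredients of our construction are known. Ordering by distance and compensating early buyers follow [9, 12]. Cancelling earlier sales comes from online auctions with buyback [2, 4], where randomly shifted geometric grids also appear [1]. The uniform-price argument for sub-additive buyers follows [3, 5], and the one for general buyers follows [6]. Our contribution is a reduction that cancels whole combinatorial markets truthfully and finances the cancellations.

## 2 Preliminaries

A seller $s$ has a set $M$ of $m$ indivisible items. There is a finite set $B$ of buyers with fixed identifiers. Buyer $i$ has a normalised monotone valuation $v_i\colon 2^M\to\mathbb R_{\ge0}$ and a set $r_i\subseteq B\setminus\{i\}$ of out-neighbours. The seller's neighbour set $r_s$ is fixed. Buyer $i$ reports $(v_i',r_i')$ with $r_i'\subseteq r_i$, and we write $w_i=v_i'(M)$.

A buyer *joins* if she is reachable from $s$ along reported edges. Let $\mathrm{dist}(i)$ be her distance from $s$, and let $L_\ell$ be the *layer* of buyers at distance $\ell$. The *depth* is the largest distance of a joining buyer. A path that uses an out-edge of $i$ is longer than $\mathrm{dist}(i)$. This gives the following fact.

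> **(F)** The report of $i$ affects neither $\mathrm{dist}(i)$ nor the layers $L_1,\dots,L_{\mathrm{dist}(i)}$.

A deterministic mechanism assigns disjoint bundles $x_i$ and payments $p_i$ to the joining buyers. The utility of $i$ is $v_i(x_i)-p_i$, and the social welfare is $\mathsf{SW}=\sum_i v_i(x_i)$. The mechanism is:

1. **IC** if reporting $(v_i,r_i)$ maximises the utility of $i$, whatever the others report;
2. **IR** if this report always gives non-negative utility;
3. **ND** if $\sum_i p_i\ge0$ on every profile.

A randomised mechanism is a distribution over deterministic ones. It is **IC-U** or **IR-U** if each of them is IC or IR, respectively. It is **ND-E** if its expected revenue is non-negative on every profile.

For a set $S$ of buyers, $\mathsf{OPT}(S)$ is the maximum welfare of an allocation to $S$. A mechanism has *ratio* $\alpha$ if, under truthful reports, its expected welfare is at least $1/\alpha$ times the optimum over all joining buyers. A *value query* returns $v_i(x)$. A *demand query* returns a utility-maximising bundle at given item prices.

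**The classical model.** A classical mechanism receives only valuations. We present its buyers as a *list*, meaning a sequence with non-decreasing labels from $\{1,\dots,D\}$. Buyers cannot manipulate positions or labels.

**Definition 1.** A deterministic classical mechanism is *layered* if it is IC and IR, its payments are non-negative, and each buyer's bundle and payment are unchanged when all buyers with larger labels are deleted.

A *layered family* $\tilde{\mathcal M}$ consists of layered mechanisms $\tilde{\mathcal M}_{t,\omega}$, indexed by a scale $t>0$ and a random seed $\omega$. It has *ratio $\alpha\ge1$ on range $R$* if, for every $t$, its expected welfare is at least $\mathsf{OPT}(S)/\alpha$ on every list $S$ with

$$\max_{i\in S}w_i<Rt\qquad\text{and}\qquad \mathsf{OPT}(S)\ge \sqrt R\,t/2. \tag{1}$$

Every sequential posted-price mechanism with non-negative prices is layered. So is any deterministic IC and IR mechanism with non-negative payments, when it is run on the buyers of one fixed label. Valuations and reports may be restricted to a fixed class throughout.

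## 3 Meta-Mechanism for Layered Auctions

### 3.1 Method

MetaMSN-m admits the neighbours of buyers who are currently losing, so bids determine who competes. This can be exploited. Apply it to VCG with items $e,f,g$. The seller's neighbours $1,2,3$ value $\{e\},\{e,f\},\{g\}$ at $10,8,1$, respectively. Buyer 3 knows buyer 4, who values $\{f\}$ at 7. A truthful buyer 1 wins $e$ for 8. If she adds a bid of 12 for $\{e,g\}$, then buyer 3 loses, buyer 4 is admitted, and buyer 1 wins $\{e,g\}$ for 2. Thus MetaMSN-m as printed is not IC. We rely on no theorem of [7], and we order the buyers independently of their bids.

The remaining difficulty is that the scale of the values is unknown. We open a new market whenever the bids seen so far reach a new scale. Buyers in old markets face a fee that makes them give up their bundles. A buyer whose invitations raised her own fee is paid the increase. A separate auction finances these payments.

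Fix $D\ge1$ and

$$R\ge\max\{8D^3,\;64m^2\}. \tag{2}$$

The following terms depend on an offset $\tau\in\{1,\sqrt R\}$. The maximum of an empty set of levels is $-\infty$.

- **List.** Sort the buyers with $\mathrm{dist}(i)\le D$ by distance, breaking ties by identifier. Their labels are their distances.
- **Level $c_i$.** Put $t_q=\tau R^q$ for $q\in\mathbb Z$, and $t_{-\infty}=0$. If $w_i>0$, define $c_i$ by $t_{c_i}\le w_i<t_{c_i+1}$. Otherwise put $c_i=-\infty$.
- **Phase.** Let $q_i$ be the largest level of a buyer before $i$. A phase is a maximal run of buyers with the same $q_i$, and its *scale* is $t_{q_i}$. Phases are numbered $1,2,\dots$ along the list.
- **Witness.** For a listed buyer $k$, let $N_k$ be the set of buyers reachable from $s$ by a path of length at most $D$ that avoids $k$. A pair $(j,k)$ with $j\in N_k$ and $c_j\le c_k$ is a witness of level $c_j$. Let $z$ be the largest level of a witness. Let $z_i$ be the largest level of a witness with $i\notin\{j,k\}$.
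- **Fee.** Put $\varphi_i=t_{z_i}/R$ if $z_i>q_i$, and $\varphi_i=0$ otherwise. Let $\varphi_i^0$ be the fee of $i$ when $r_i'$ is replaced by $\emptyset$.
- **Grand-bundle sale $\mathcal G_t$.** For $t\ge0$, sell $M$ at price $Rt$ to the first buyer with $w_i\ge Rt$ and $w_i>0$. This mechanism is layered.
- **Funding auction $(\ell,a)$.** For $k\in L_\ell$, let $\rho_k$ be the $a$-th largest distinct number in $\{t_{c_j}:j\in N_k\}$. Put $\rho_k=0$ if $a=0$ or there is no such number. Let $P_k$ be the maximum of $\rho_k$ and all $w_j$ with $j\in L_\ell\setminus\{k\}$. The buyer $k$ with the largest $w_k$ in $L_\ell$, with ties broken by identifier, receives $M$ for $P_k$ if $w_k\ge P_k$.

By convention, $\tilde{\mathcal M}_{0,\omega}$ sells nothing and charges nothing.

**Algorithm 1: MetaBuyout**

*Input:* the reports, a layered family $\tilde{\mathcal M}$, and $D,R$ satisfying (2). By default, a buyer receives nothing and pays nothing.

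1. Draw the seed $\omega$. Independently and uniformly, draw $\tau\in\{1,\sqrt R\}$, $\gamma\in\{0,1,2,3\}$, $\ell\in\{1,\dots,D\}$, $a\in\{0,\dots,D\}$, and one of three branches: *main*, *grand* or *funding*.
2. In the funding branch, run the funding auction $(\ell,a)$ and stop.
3. Let $\mathcal N_t=\tilde{\mathcal M}_{t,\omega}$ in the main branch and $\mathcal N_t=\mathcal G_t$ in the grand branch.
4. Select the phases whose numbers are congruent to $\gamma$ modulo 4. For each selected phase, with scale $t$:
   - Run $\mathcal N_t$ with all $m$ items on the suffix of the list that starts at the first buyer of the phase.
   - For each buyer $i$ *of this phase*, let $(\tilde x_i,\tilde p_i)$ be her tentative outcome in that run.
   - If $v_i'(\tilde x_i)-\tilde p_i\ge\varphi_i$, set $x_i=\tilde x_i$ and $p_i=\tilde p_i+\varphi_i^0$.
   - Otherwise set $x_i=\emptyset$ and $p_i=\varphi_i^0-\varphi_i$.

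The algorithm calls $\tilde{\mathcal M}$ at most once per phase. Its other work consists of polynomially many value queries, arithmetic operations and breadth-first searches.

### 3.2 Analysis

**Lemma 1.** Fix $\tau$ and the reports of all buyers other than a listed buyer $i$. Then $\varphi_i$ is independent of $v_i'$ and non-decreasing in $r_i'$. In particular, $\varphi_i\ge\varphi_i^0\ge0$.

*Proof.* By (F), $q_i$ is independent of the report of $i$. The witnesses defining $z_i$ do not involve $c_i$. Adding edges only enlarges the set of listed buyers and the sets $N_k$, so it destroys no witness. Finally, $\varphi_i$ is non-decreasing in $z_i$. ∎

Each selected phase uses all the items, so feasibility needs proof.

**Lemma 2.** Algorithm 1 allocates every item at most once.

*Proof.* This is clear in the funding branch. Otherwise, let there be $h$ phases, on which $q_i$ takes the values $Q_1<\dots<Q_h$. For $2\le u\le h$, the last buyer $j_u$ of phase $u-1$ has level $Q_u$.

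Consider a buyer $i$ in a phase numbered at most $h-4$. Then $c_i\le Q_{h-3}\le Q_{h-1}-2$. Since $j_{h-1}$ precedes $j_h$, a shortest path to $j_{h-1}$ avoids $j_h$. Hence $(j_{h-1},j_h)$ is a witness. Its members lie in phases $h-2$ and $h-1$, so neither is $i$. Therefore $z_i\ge Q_{h-1}>q_i$, and

$$\varphi_i\ge t_{Q_{h-1}-1}\ge t_{Q_{h-3}+1}>w_i\ge v_i'(\tilde x_i)-\tilde p_i.$$

So $i$ receives nothing. At most one of the last four phases is selected, and its bundles come from a single feasible allocation. ∎

**Theorem 3.** For every layered family and all $D,R$ satisfying (2), the mechanism produced by MetaBuyout is IC-U, IR-U and ND-E on every network.

*Proof.* For **IC-U** and **IR-U**, fix the random choices and the reports of all buyers except $i$. By (F), her report does not affect whether she is listed. An unlisted buyer has utility 0, so suppose she is listed.

**Case 1: the funding branch.** Her report affects neither her membership in $L_\ell$ nor, if she is a member, her price $P_i$. A member wins if $w_i>P_i$ and loses if $w_i<P_i$. Truthful reporting is therefore optimal and gives non-negative utility.

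**Case 2: the main or grand branch.** By (F), her report does not affect the number, the scale or the first buyer of her phase. If the phase is not selected, her utility is always 0.

Suppose it is selected. Her invitations affect only buyers with larger labels, so they do not affect her tentative outcome. Since $\mathcal N_t$ is IC, reporting $v_i$ maximises $v_i(\tilde x_i)-\tilde p_i$. Call the maximum $\tilde u_i$. By Lemma 1, any report $(v_i',r_i')$ gives utility at most

$$\max\{\tilde u_i,\varphi_i(r_i')\}-\varphi_i^0\;\le\;\max\{\tilde u_i,\varphi_i(r_i)\}-\varphi_i^0.$$

Truthful reporting attains the right-hand side, which is non-negative by Lemma 1.

For **ND-E**, fix the reports and $\tau$. If $z=-\infty$, all fees vanish and all payments are non-negative. Otherwise, fix a witness $(j,k)$ of level $z$.

We first bound the deficit in the main and grand branches. Fix a path from $s$ to $k$, and a path from $s$ to $j$ avoiding $k$, each of length at most $D$. Together they contain at most $2D$ buyers. If $i$ is on neither path, the witness survives the deletion of her out-edges. Then $z_i=z$ both before and after the deletion, so $\varphi_i=\varphi_i^0$ and $p_i\ge0$. A buyer on one of the paths is paid at most $\varphi_i\le t_z/R$. Each of these two branches thus has deficit at most $2Dt_z/R$.

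Next we show that some funding auction raises at least $t_z$. Let $H$ be the set of listed buyers with level at least $z$.

- If two members of $H$ share a layer $L_\ell$, then auction $(\ell,0)$ raises at least $t_z$.
- Otherwise $|H|\le D$. The set $\{t_{c_{j'}}:j'\in N_k\}$ contains $t_z$ and has at most $D$ elements that are at least $t_z$. So $t_z$ is its $a$-th largest element for some $1\le a\le D$. Buyer $k$ is the only member of $H$ in her layer. In auction $(\mathrm{dist}(k),a)$ she therefore buys at price $t_z$.

There are $D(D+1)$ funding auctions, and none loses money. The expected revenue given $\tau$ is thus at least

$$\frac{t_z}{3}\left(\frac1{D(D+1)}-\frac{4D}{R}\right).$$

This is non-negative because $R\ge8D^3\ge4D^2(D+1)$. ∎

We now show that the approximation ratio is preserved.

**Theorem 4.** Let $\tilde{\mathcal M}$ be a layered family with ratio $\alpha$ on a range $R$ satisfying (2). Let $\mathsf{OPT}$ be the optimal welfare of the buyers within distance $D$ of the seller. Under truthful reports, the output of MetaBuyout satisfies

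$$\mathbb E[\mathsf{SW}]\ge\frac{\mathsf{OPT}}{96\alpha}.$$

In particular, it has ratio $96\alpha$ on networks of depth at most $D$.

*Proof.* Assume $\mathsf{OPT}>0$, and let $W\le\mathsf{OPT}$ be the largest $w_i$ on the list. For one of the two offsets $\tau$, the top level $Q$ and its scale $t=t_Q$ satisfy $\sqrt R\,t\le W<Rt$. Fix this offset.

Let $j$ be the first buyer of level $Q$, and let $S$ be the list of buyers after her. Every buyer before $j$ has $w_i<t$, and at most $m$ of them receive items in any allocation. Their total contribution is at most $mt\le W/8$. Hence

$$w_j+\mathsf{OPT}(S)\ge\tfrac34\mathsf{OPT}.$$

Any prescribed combination of offset, branch and $\gamma$ has probability $1/24$.

**Case 1: $\mathsf{OPT}(S)\ge\mathsf{OPT}/2$.** The list $S$ is exactly the last phase. It has scale $t$ and satisfies (1). Each $i\in S$ has $z_i\le Q=q_i$, so her fee is 0. When the main branch selects this phase, all its buyers keep their tentative bundles, because the input is IR. Thus $\mathbb E[\mathsf{SW}]\ge\mathsf{OPT}/(48\alpha)$.

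**Case 2: $w_j\ge\mathsf{OPT}/4$.** Then $w_j\ge\sqrt R\,t/4\ge2t$. The phase of $j$ has a scale $t'$ with $Rt'\le t$. Every earlier buyer in that phase has $w_i<Rt'$ or $w_i=0$. So $\mathcal G_{t'}$ sells $M$ to $j$, with tentative utility at least $t>t/R\ge\varphi_j$. She keeps $M$ whenever the grand branch selects her phase. Thus $\mathbb E[\mathsf{SW}]\ge w_j/24\ge\mathsf{OPT}/96$. ∎

A seller who cannot accept a deficit in any realisation may use different payments.

**Proposition 5.** The payments of MetaBuyout can be changed, without changing its allocations, so that IR and ND hold in every realisation and IC holds in expectation.

*Proof.* Fix the reports, and evaluate welfare and utilities with the reported valuations. Let $U_i\ge0$ be the expected utility of $i$, and let $\bar W=\mathbb E[\mathsf{SW}]$. By ND-E, $\sum_iU_i\le\bar W$. If $\bar W=0$, all expected payments are 0, and we charge nothing. Otherwise charge

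$$v_i'(x_i)-U_i\,\mathsf{SW}/\bar W.$$

Expected payments are unchanged on every profile, which gives IC in expectation. A truthful buyer has realised utility $U_i\mathsf{SW}/\bar W\ge0$. The realised revenue is $\mathsf{SW}\,(1-\sum_iU_i/\bar W)\ge0$. ∎

## 4 Combinatorial Auction with Small Bundles or Sub-additive Buyers

We begin with two special cases. A valuation is *$b$-bounded* if every bundle has a subset of at most $b$ items with the same value. This includes single-minded buyers who demand at most $b$ items. A valuation is *sub-additive* if $v(x\cup y)\le v(x)+v(y)$ for all $x,y$.

From now on, $R$ is the least power of two satisfying (2). Put $K=1+\log_2R=O(\log(2Dm))$.

The layered family **ITEM** draws $p$ uniformly from the $K$ prices $t,2t,4t,\dots,Rt$. In list order, each buyer purchases a utility-maximising set of unsold items at price $p$ per item.

**Theorem 6.** Applying MetaBuyout to ITEM gives an IC-U, IR-U and ND-E mechanism that runs in polynomial time with value and demand queries. On networks of depth at most $D$, its ratio is $O(b\log(2Dm))$ for $b$-bounded buyers and $O(\log(2Dm))$ for sub-additive buyers.

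*Proof.* By Theorems 3 and 4, it suffices to bound the ratio of ITEM on range $R$. Take a list satisfying (1), with an optimal allocation $(O_i)$ of value $V$. By (2), $V\ge4mt$. At price $p$, let $X$ be the set of items sold and $\mathsf{SW}(p)$ the welfare. This welfare equals $p|X|$ plus the buyers' utilities.

*Bounded buyers.* We may assume $|O_i|\le b$. Let $I_p$ consist of the buyers with $2p|O_i|\le v_i(O_i)<4p|O_i|$. Buyers in no $I_p$ contribute at most $2tm\le V/2$ to the optimum.

For $i\in I_p$, either $O_i$ meets $X$, or $O_i$ was available to her and her utility is at least $p$. The sets $O_i$ are disjoint, so

$$\mathsf{SW}(p)\ge p|I_p|\ge\frac1{4b}\sum_{i\in I_p}v_i(O_i).$$

Averaging over the $K$ prices gives ratio $8bK$.

*Sub-additive buyers.* Define

$$f(y)=\sum_i\max_{T\subseteq O_i}\bigl(v_i(T)-y|T|\bigr),$$

and let $T_i$ attain the $i$-th maximum at $y=2p$. Sub-additivity and the choice of $T_i$ give

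$$v_i(T_i\setminus X)\ge v_i(T_i)-v_i(T_i\cap X)\ge2p|T_i\setminus X|.$$

Since $T_i\setminus X$ was available to $i$, her utility is at least $p|T_i\setminus X|$. Also $f(4p)\ge f(2p)-2p\sum_i|T_i|$. Hence

$$\mathsf{SW}(p)\ge p\sum_i|T_i|\ge\frac{f(2p)-f(4p)}2.$$

We have $f(4Rt)=0$ and $f(2t)\ge V-2tm\ge V/2$. The sum over all prices telescopes to at least $V/4$, which gives ratio $4K$. ∎

## 5 Combinatorial Auction with General Valuation Buyers

### 5.1 The DNS Mechanism: A Recap

The DNS mechanism [6] estimates the optimum from a random group of buyers. It then tries to sell the grand bundle, and otherwise posts a uniform item price. Over a network, a buyer may be able to lower the estimate by withholding invitations. We keep the two ways of selling and let MetaBuyout supply the scale.

The layered family **POST** runs ITEM with probability $1/2$. Otherwise it draws $p$ uniformly from the same $K$ prices and sells $M$ for $p$ to the first buyer with $w_i\ge p$.

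### 5.2 MetaBuyout Applied to POST

**Theorem 7.** For general monotone valuations, applying MetaBuyout to POST gives an IC-U, IR-U and ND-E mechanism that runs in polynomial time with value and demand queries. On networks of depth at most $D$, its ratio is

$$576K\sqrt m=O\bigl(\sqrt m\log(2Dm)\bigr).$$

*Proof.* By Theorems 3 and 4, it suffices to show that POST has ratio $6K\sqrt m$ on range $R$. Take a list satisfying (1), with an optimal allocation $(O_i)$ of value $V$, and put $W=\max_iw_i$. Then $4mt\le V\le mW$ and $W<Rt$.

One of the $K$ prices lies in $(W/2,W]$. Selling the grand bundle at that price gives welfare at least $W/2$.

One of the $K$ prices, say $p$, lies in $(V/(4m),V/(2m)]$. Suppose ITEM sells the set $X$ at this price. A buyer with $O_i\cap X=\emptyset$ has utility at least $v_i(O_i)-p|O_i|$. At most $|X|$ of the bundles $O_i$ meet $X$, and each is worth at most $W$. The total utility is therefore at least

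$$V-pm-|X|W\ge V/2-|X|W.$$

If $|X|\le V/(4W)$, this is at least $V/4\ge V^2/(16mW)$. Otherwise the revenue $p|X|$ is at least $V^2/(16mW)$. In both cases the welfare is at least $V^2/(16mW)$.

Each of these two sales is chosen with probability $1/(2K)$. By the AM–GM inequality, the expected welfare is at least

$$\frac1{2K}\left(\frac W2+\frac{V^2}{16mW}\right)\ge\frac{V}{2K\sqrt{8m}}\ge\frac V{6K\sqrt m}.\qquad∎$$

**Unknown depth.** Choose $D=(2m)^{2^u}$ with probability $1/((u+1)(u+2))$, for $u=0,1,\dots$. Theorem 3 holds on every network, so the mixture is IC-U, IR-U and ND-E. On a network of depth $d$, let $u$ be the least index with $D\ge d$. The ratio is then $O((u+1)^2\sqrt m\log(2dm))$. The extra factor is constant when $d$ is polynomial in $m$, and is $O((\log\log(4d))^2)$ in general. We make no running-time claim for this mixture.

**The seller's neighbourhood.** Any classical IC, IR and ND mechanism keeps these properties when it is run on $r_s$ alone. Run it with probability $1-\varepsilon$ and our mechanism otherwise. This retains a $1-\varepsilon$ fraction of the benchmark in [7], and multiplies our ratio by at most $1/\varepsilon$.

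**Limitations.** Nisan [11] showed that, for each fixed $\varepsilon>0$, an $m^{1/2-\varepsilon}$-approximation for general monotone valuations requires communication exponential in a power of $m$, even with randomisation. The classical model is a network of depth one. So the exponent in Theorem 7 cannot be lowered with polynomial communication. For completeness, we show that randomisation and a dependence on the depth are also needed.

**Proposition 8.** Consider one item and networks that are directed paths.

1. No deterministic IC, IR and ND mechanism has a finite ratio on paths with at most two buyers.
2. A mechanism that is IC, IR and ND in expectation has ratio $\Omega(\log D/\log\log D)$ on paths with at most $D$ buyers.

*Proof.* (1) Suppose the ratio is $\alpha<\infty$, and consider $s\to1\to2$. A buyer who is the only positive bidder must win at every positive value. By IC and IR, she pays at most 0.

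Take $0<\varepsilon<1/\alpha$. At values $(\varepsilon,1)$, buyer 2 must win. Buyer 1 could secure utility $\varepsilon$ by not inviting her, so buyer 1 is paid at least $\varepsilon$. By IC, she is also paid at least $\varepsilon$ at values $(0,1)$. There buyer 2 pays at most 0, which contradicts ND.

(2) Suppose the ratio is an integer $\alpha$. Put $\beta=8\alpha$ and $h=\beta+1$. It suffices to derive a contradiction when $D\ge h\beta^h$.

Take a path made of $h$ blocks, each with $\beta^h$ buyers. Independently in each block $u$, give a uniformly chosen buyer $i_u$ the value $\beta^u$. All other values are 0. Let $\pi_u$ and $p_u$ be the winning probability and expected payment of $i_u$ in this profile.

Suppose $i_u$ invites nobody and bids $\beta^u/2$. All remaining rivals have value at most $\beta^{u-1}$. The ratio then forces her winning probability to be at least $1/\alpha-2/\beta\ge1/(2\alpha)$. By IR, her expected payment is at most that probability times her bid. Hence IC gives

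$$\pi_u\beta^u-p_u\ge\beta^u/(4\alpha).$$

Now set her value to 0, and let $\sigma_u$ be her expected utility. She can still bid $\beta^u$, so

$$\sigma_u\ge-p_u\ge\beta^u\bigl(1/(4\alpha)-\pi_u\bigr).$$

This new profile does not depend on the choice of $i_u$. Its expected utilities are non-negative by IR, and they sum to at most $\beta^h$ by ND. Averaging over the $\beta^h$ choices of $i_u$ gives $\mathbb E[\sigma_u]\le1$. Therefore $\mathbb E[\pi_u]\ge1/(4\alpha)-1/\beta=1/\beta$. Summing over the blocks gives a total winning probability of at least $h/\beta>1$, which is impossible. ∎

## 6 Conclusion

MetaBuyout carries layered classical auctions to networks of bounded depth and preserves their approximation ratio, up to a constant, against the whole network. For general monotone valuations it comes within a factor $O(\log(2Dm))$ of the DNS ratio. It is universally IC and IR, and has no deficit in expectation. We leave open whether the same ratio is attainable with IC, IR and ND all holding in the universal sense, and whether the logarithmic term can be made additive.
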